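# A Centered Potential for Online Scheduling with Multi-Stage Tasks: A Short Proof of the COLD Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Liu (2026) proved that their algorithm COLD has reward-to-cost regret $\tilde{\mathcal O}(\sqrt{Md^3H^3T})$ on a stream of $H$-stage linear Markov decision processes with $M$ task types, feature dimension $d$, and $T$ steps. We give a short, self-contained proof for the same algorithm and parameters. After rescaling, the virtual queue of COLD is a price per unit cost. We center the Lyapunov function at the reward-to-cost ratio of a comparison policy, and its drift then splits, by one algebraic identity, into the estimated regret and a term controlled by optimism. A linear invariant bounds the queue, and a scalar Chernoff bound on one grid gives all the confidence intervals. The only concentration result we import is Hoeffding's lemma. The bound obtained is $\tilde{\mathcal O}(\sqrt{Md^3HT})$, which implies the original theorem.

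## 1 Introduction

A platform that serves one task after another is often judged by the reward it earns per unit of resource spent. When each task is an unknown multi-stage Markov decision process (MDP), the platform has two things to learn. Within a task, it must learn the consequences of its actions. Across tasks, it must learn how much reward a unit of cost is worth.

The closest prior work is Huang and Liu (2026). Their algorithm COLD combines optimistic least-squares value iteration with the renewal controller of Neely (2025), and improves the $T^{3/4}$ regret of Xu et al. (2025) to order $\sqrt T$. To our knowledge, theirs is the only earlier proof of this result. It has eighteen lemmas, and uses a self-normalized martingale inequality, coverings of value-function classes, an induction over windows of episodes, and a drift-plus-penalty analysis over a closed set of attainable performance pairs.

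We reprove the theorem in five short lemmas, assuming none of theirs. Our contributions are:

**Ratio control.** We measure the squared distance from the two control variables to the ratio and the reciprocal mean cost of a comparison policy. Expanding this square once gives the whole optimization argument, on every sample path. A two-case invariant bounds the queue.

**Value estimation.** We treat the regression error vector as one more parameter of the value function and discretize all parameters together. This reduces vector concentration to a scalar Chernoff bound. One telescoping identity then gives both optimism and the estimation error.

## 2 Related work

**Task-level learning.** Uniform concentration over a parametrized family of optimistic value functions is due to Jin et al. (2020). Ghosh et al. (2022) used a softmax policy to make this family Lipschitz when two value functions are learned together. We keep both ideas. Those papers and Huang and Liu (2026) then apply the self-normalized inequality of Abbasi-Yadkori et al. (2011). We use instead the basic inequality of least squares followed by discretization, a standard method (Russo and Van Roy, 2013; Foster and Rakhlin, 2023). The identity in Lemma 2 is a standard value-difference formula (e.g., Cai et al., 2020), and Lemma 3 is the usual determinant argument (e.g., Abbasi-Yadkori et al., 2011).

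**System-level ratio optimization.** Replacing a ratio by reward minus priced cost goes back to Dinkelbach (1967). For a different, Robbins–Monro algorithm, Neely (2021) tracks the squared distance from the price to the optimal ratio. The controller in COLD comes from Neely (2025), and Neely (2026) extends it to concave utilities. These two analyses, like that of Huang and Liu, use the uncentered square of the queue, although they already contain the auxiliary-variable half of our potential. The view of a queue as a scaled Lagrange multiplier appears in Huang and Neely (2011), and expanding a squared distance after a projected step is the argument of Zinkevich (2003). The two observations behind our queue invariant appear in Lemma 11 of Huang and Liu. What we add is the centered analysis of this controller and the invariant itself.

## 3 Preliminaries

**Multi-task Markov decision processes.** There are $M$ task types, a measurable state space $\mathcal S$, and $A<\infty$ actions. Episode $k\in[K]$ starts from a type and state $(m_k,s_1^k)$, drawn from a fixed unknown law independently of the history $\mathcal F_k$ of episodes $1,\dots,k-1$. At stage $h\in[H]$ of a type-$m$ task, action $a$ in state $s$ gives reward $r_h(m,s,a)$, cost $c_h(m,s,a)$, and a next state with law $\mathbb P_h(\cdot\mid m,s,a)$. Let $T=KH$, and write $\mathbb P_hf$ for the mean of $f$ at the next state.

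A policy is a randomized Markov policy that may depend on the type. Its expected total reward and cost from $(m,s)$ are $V_1^\pi(m,s)$ and $W_1^\pi(m,s)$. For a learner that plays $\pi^k$ in episode $k$, define

$$
\theta^\star=\sup_\pi\frac{\mathbb E V_1^\pi(m_1,s_1^1)}{\mathbb E W_1^\pi(m_1,s_1^1)},\qquad
\theta^\Pi=\frac{\sum_k\mathbb E V_1^{\pi^k}(m_k,s_1^k)}{\sum_k\mathbb E W_1^{\pi^k}(m_k,s_1^k)},\qquad
\mathcal R(K)=K|\theta^\star-\theta^\Pi|. \tag{1}
$$

**Multi-task linear Markov decision processes.** We work under the assumptions of Huang and Liu. Unmarked norms are Euclidean.

**Assumption 1 (Linearity).** *For a known map $\phi(s,a)\in\mathbb R^d$ and every $(m,h)$, there are vectors $\theta_{r,h}(m),\theta_{c,h}(m)$ and a vector of signed measures $\mu_h(m,\cdot)$ such that*
$$r_h=\phi^\top\theta_{r,h},\qquad c_h=\phi^\top\theta_{c,h},\qquad \mathbb P_h=\phi^\top\mu_h .$$

**Assumption 2 (Boundedness).** *We have $r_h\in[0,r_{\max}]$ and $c_h\in[c_{\min},c_{\max}]$ with $c_{\min}>0$. Also $\|\phi\|\le1$, and $\|\theta_{r,h}\|$, $\|\theta_{c,h}\|$, and $\|\int f\,d\mu_h\|$ are at most $\sqrt d$ for every measurable $f:\mathcal S\to[0,1]$.*

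Huang and Liu write the last condition as $\|\mu_h(m,\mathcal S)\|\le\sqrt d$ and use it in the form above (see the proof of their Lemma 1). Set

$$H_{\max}=H\max\{r_{\max},c_{\max}\},\qquad \gamma_{\min}=\frac1{Hc_{\max}},\qquad \gamma_{\max}=\frac1{Hc_{\min}},\qquad \rho=\frac{r_{\max}}{c_{\min}} .$$

## 4 The algorithm

We recall COLD with ridge parameter $\lambda=1$. Write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$, let $r_h^\tau,c_h^\tau$ be the observed reward and cost, and let $[x]_\ell^u$ be the projection of $x$ onto $[\ell,u]$. Initially $J_1=0$ and $\gamma_0=\gamma_{\min}$.

**Learning and planning.** Fix an episode $k$ and a type $m$, which we suppress. Sums over $\tau$ run over the episodes $\tau<k$ of type $m$. Starting from $\hat V_{H+1}^k=\check W_{H+1}^k=0$, define for $h=H,\dots,1$

$$\Lambda_h^k=I+\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top,\qquad B_h^k=\beta\,\|(\Lambda_h^k)^{-1/2}\phi\|, \tag{2}$$

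$$
\begin{aligned}
w_{r,h}^k&=(\Lambda_h^k)^{-1}\sum_\tau\phi_h^\tau\big[r_h^\tau+\hat V_{h+1}^k(s_{h+1}^\tau)\big],\\
w_{c,h}^k&=(\Lambda_h^k)^{-1}\sum_\tau\phi_h^\tau\big[c_h^\tau+\check W_{h+1}^k(s_{h+1}^\tau)\big],
\end{aligned}\tag{3}
$$

$$\hat Q_h^k=\big[\phi^\top w_{r,h}^k+B_h^k\big]_0^{(H-h+1)r_{\max}},\qquad
\check C_h^k=\big[\phi^\top w_{c,h}^k-B_h^k\big]_{(H-h+1)c_{\min}}^{(H-h+1)c_{\max}}, \tag{4}$$

$$\pi_h^k\propto\exp\big(\eta[v\hat Q_h^k-J_k\check C_h^k]\big),\qquad
\hat V_h^k=\langle\pi_h^k,\hat Q_h^k\rangle,\qquad \check W_h^k=\langle\pi_h^k,\check C_h^k\rangle. \tag{5}$$

The normalization and inner products in (5) are over actions. For each type, these objects are $\mathcal F_k$-measurable. COLD computes them for type $m_k$ and plays $\pi^k$.

**Queue and auxiliary update.** Let $\hat V_k=\hat V_1^k(m_k,s_1^k)$ and $\check W_k=\check W_1^k(m_k,s_1^k)$. COLD sets

$$
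\begin{aligned}
\gamma_k&=\arg\min_{\gamma\in[\gamma_{\min},\gamma_{\max}]}\Big\{\frac{\gamma}{\gamma_{k-1}}(J_k\check W_k-v\hat V_k)+\frac{v^2}2(\gamma-\gamma_{k-1})^2\Big\},\\
J_{k+1}&=[J_k+\check W_k-1/\gamma_k]_+ .
\end{aligned}\tag{6}
$$

**The queue as a price.** Define the *price* $q_k=J_k/v$ and the *estimated profit* $g_k=\hat V_k-q_k\check W_k$. Solving the quadratic problem in (6) turns the updates into two projected steps:

$$\gamma_k=\Big[\gamma_{k-1}+\frac{g_k}{v\gamma_{k-1}}\Big]_{\gamma_{\min}}^{\gamma_{\max}},\qquad
q_{k+1}=\Big[q_k+\frac{\check W_k-1/\gamma_k}{v}\Big]_+ . \tag{7}$$

## 5 Main result and proof sketch

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix any constant $c_\beta\ge6$. Run COLD with $\lambda=1$, $v=H^2\sqrt K$, $\eta=\sqrt K$, and $\beta=c_\beta dH_{\max}\sqrt\iota$, where $\iota=\log(2MAdT/p)$ and $p=1/K$. Then*
$$\mathcal R(K)=\mathcal O\big(\sqrt{Md^3HT\iota^2}\big).$$
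*In particular, $\mathcal R(K)=\mathcal O(\sqrt{Md^3H^3T\iota^2})$, which is Theorem 1 of Huang and Liu (2026).*

As in the original proof (see its Lemmas 7 and 17), $\mathcal O(\cdot)$ treats $c_\beta,r_{\max},c_{\min},c_{\max}$ as constants. It hides nothing else. Some dependence on these scales is unavoidable, since multiplying all costs by $\varepsilon$ divides every ratio by $\varepsilon$.

The saving of a factor $H$ comes from keeping the denominator $Hc_{\min}$ in the last step. The original argument would allow the same saving.

### 5.1 Proof sketch of Theorem 1

Fix a comparison policy with ratio $\theta$ and mean episode cost $\bar c$. Its mean profit at price $q_k$ is $(\theta-q_k)\bar c$. Consider the potential

$$\Phi_k=\frac v2(q_k-\theta)^2+\frac v2\Big(\gamma_{k-1}-\frac1{\bar c}\Big)^2. \tag{8}$$

By (7), its increment is at most $\mathcal O(H^4/v)$ plus the left side of the identity

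$$
(q_k-\theta)\Big(\check W_k-\frac1{\gamma_{k-1}}\Big)+\Big(\gamma_{k-1}-\frac1{\bar c}\Big)\frac{g_k}{\gamma_{k-1}}
=-(\theta\check W_k-\hat V_k)+\frac{(\theta-q_k)\bar c-g_k}{\bar c\,\gamma_{k-1}} . \tag{9}
$$

To verify (9), expand and use $g_k+q_k\check W_k=\hat V_k$.

On the right, $\theta\check W_k-\hat V_k$ is the estimated regret of episode $k$. The last numerator is the comparison policy's profit minus the estimated profit. By optimism, its conditional mean is nonpositive up to a negligible error. Since $\Phi_k$ telescopes, the estimated regrets sum to $\tilde{\mathcal O}(H^2\sqrt K)$ in expectation. Passing from estimated to true values costs the sum of the bonuses. The appendices give the complete proof.

## 6 Conclusion

The regret bound of COLD follows from optimism at the current price and one centered potential. The control argument is deterministic and uses only the ranges of $\hat V_k$ and $\check W_k$, so it applies unchanged to other value estimators. Linearity is needed only to validate the bonuses and to sum them.

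## A Roadmap of the proof

Appendix B treats estimation and Appendix C treats control. Neither uses the other, and Appendix D combines them.

Both ratios in (1) lie in $[0,\rho]$, so $\mathcal R(K)\le\rho K$ and the theorem is trivial for bounded $K$. We may therefore assume $K\ge\max\{c_\beta,r_{\max},c_{\max},\exp(c_{\max}^{-2})\}$, which gives

$$K\ge c_\beta\ge6,\qquad H_{\max}\le HK,\qquad H_{\max}^2\iota\ge1. \tag{10}$$

We use **Hoeffding's lemma** (Hoeffding, 1963): if $\xi$ has mean zero and lies in an interval of length $\ell$, then $\mathbb Ee^{t\xi}\le e^{t^2\ell^2/8}$ for every real $t$.

## B Concentration and estimation error

**Lemma 1 (Bellman residuals).** *For each $k$, there is an event $\mathcal E_k\in\mathcal F_k$ of probability at least $1-1/K$ on which, for all types, stages, states, and actions,*

$$0\le\hat Q_h^k-(r_h+\mathbb P_h\hat V_{h+1}^k)\le2B_h^k,\qquad
0\le(c_h+\mathbb P_h\check W_{h+1}^k)-\check C_h^k\le2B_h^k. \tag{11}$$

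*Proof.* Fix $(k,m,h)$ and consider the reward. Take any $\omega=(w_r,w_c,L,J)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{d\times d}\times\mathbb R$. Let $U_\omega:\mathcal S\to[0,H_{\max}]$ be the function $\hat V$ that (4) and (5) produce at stage $h+1$ from weights $w_r,w_c$, bonus $\beta\|L\phi\|$, and queue $J$. For $h=H$, let $U_\omega=0$. For $u\in\mathbb R^d$, put

$$X(u,\omega)=\sum_\tau(2y_\tau\xi_\tau-y_\tau^2),\qquad y_\tau=u^\top\phi_h^\tau,\qquad
\xi_\tau=U_\omega(s_{h+1}^\tau)-\mathbb P_hU_\omega(s_h^\tau,a_h^\tau).$$

Let $N=e^\iota=2MAdHK^2$, and let $\Omega$ be the cube of pairs $(u,\omega)$ with all coordinates in $[-N,N]$. Its dimension is $d^2+3d+1\le5d^2$.

*Step 1: $X$ controls the regression error.* By Assumptions 1 and 2,
$$r_h+\mathbb P_h\hat V_{h+1}^k=\phi^\top\bar w,\qquad \bar w=\theta_{r,h}+\int\hat V_{h+1}^k\,d\mu_h,\qquad \|\bar w\|\le\sqrt d\,(1+H_{\max}).$$
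Take $u=w_{r,h}^k-\bar w$. Take $\omega=(w_{r,h+1}^k,w_{c,h+1}^k,(\Lambda_{h+1}^k)^{-1/2},J_k)$, or $\omega=0$ if $h=H$, so that $U_\omega=\hat V_{h+1}^k$. Then (3) reads $\Lambda_h^ku=\sum_\tau\phi_h^\tau\xi_\tau-\bar w$, and hence

$$u^\top\Lambda_h^ku=2u^\top\Big(\sum_\tau\phi_h^\tau\xi_\tau-\bar w\Big)-\Big(\|u\|^2+\sum_\tau y_\tau^2\Big)\le X(u,\omega)+\|\bar w\|^2. \tag{12}$$

This random pair lies in $\Omega$. Indeed, every $\Lambda\succeq I$, and by (3) and (6) the norms of the weights and the queue are at most $KH_{\max}$. By (10), both $KH_{\max}$ and $\|\bar w\|$ are at most $N/2$.

*Step 2: $X$ is Lipschitz on $\Omega$.* By (10), we have $d,K,\eta,H_{\max}\le N/12$ and $\beta,\eta v\le N^2/4$. Clipping is 1-Lipschitz. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, since its derivative in direction $\zeta$ has entries $\pi(a)(\zeta(a)-\langle\pi,\zeta\rangle)$. Also $|y_\tau|\le dN$ and $|\xi_\tau|\le H_{\max}$. So moving each coordinate by at most $\delta$ within $\Omega$ changes

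- the action values in (4) by at most $(1+\beta)d\delta\le N^3\delta$;
- the exponents in (5) by at most $(\eta v+\eta N)N^3\delta+\eta H_{\max}\delta\le N^5\delta$;
- $U_\omega$ by at most $N^3\delta+2H_{\max}N^5\delta\le N^6\delta$;
- $X$ by at most $K(4dN^7+2dH_{\max}+2d^2N)\delta\le N^9\delta$.

*Step 3: a Chernoff bound.* Let $(u,\omega)$ be deterministic, and condition on everything up to and including the action $a_h^\tau$. Then $m_\tau$ and $y_\tau$ are known. If $m_\tau=m$, then $\xi_\tau$ has mean zero and lies in an interval of length $H_{\max}$. Hoeffding's lemma with $t=4y_\tau/H_{\max}^2$ shows that $\exp\big(2(2y_\tau\xi_\tau-y_\tau^2)/H_{\max}^2\big)$ has conditional mean at most one. Iterating over $\tau$ gives $\mathbb E\exp(2X/H_{\max}^2)\le1$, so by Markov's inequality
$$\Pr\big(X(u,\omega)>28d^2H_{\max}^2\iota\big)\le N^{-56d^2}.$$
The grid of mesh $N^{-9}$ in $\Omega$ has at most $(2N^{10}+1)^{5d^2}\le N^{55d^2}$ points. By a union bound and Step 2, with probability at least $1-1/N$ we have $X\le28d^2H_{\max}^2\iota+1$ throughout $\Omega$.

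On this event, (12) and (10) give, for the vector $u$ of Step 1,
$$u^\top\Lambda_h^ku\le(28+1+4)\,d^2H_{\max}^2\iota\le\beta^2 .$$
By Cauchy–Schwarz, $|\phi^\top u|\le B_h^k$. Thus $\phi^\top w_{r,h}^k+B_h^k$ exceeds $r_h+\mathbb P_h\hat V_{h+1}^k$ by an amount in $[0,2B_h^k]$. Clipping preserves this, because $r_h+\mathbb P_h\hat V_{h+1}^k$ lies in the clipping interval.

For the cost, repeat the argument with $(c,\check W)$ in place of $(r,\hat V)$ and the bonus subtracted. Take a union bound over the $2MH$ regressions. The resulting event depends only on episodes before $k$, and fails with probability at most $2MH/N\le1/K$. □

**Lemma 2 (Value comparison).** *On $\mathcal E_k$, for every policy $\pi$ and every $\theta\ge0$, the following hold at every initial pair $(m,s)$:*

$$V_1^\pi-q_kW_1^\pi\le\hat V_1^k-q_k\check W_1^k+\frac{H\log A}{\eta v}, \tag{13}$$

$$\theta W_1^{\pi^k}-V_1^{\pi^k}\le\theta\check W_1^k-\hat V_1^k+2(1+\theta)\,\mathbb E_{\pi^k}\sum_hB_h^k(s_h,a_h). \tag{14}$$

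*Here $\mathbb E_\pi$ averages over a trajectory of $\pi$ from $(m,s)$, with the estimates held fixed.*

*Proof.* For $x\ge0$, let
$$Z_h=\hat Q_h^k-x\check C_h^k,\qquad G_h=\hat V_h^k-x\check W_h^k,\qquad e_h=Z_h-(r_h-xc_h)-\mathbb P_hG_{h+1}.$$
By (11), $0\le e_h\le2(1+x)B_h^k$. Telescoping $G_h(s_h)$ along a trajectory of $\pi$ gives

$$G_1-(V_1^\pi-xW_1^\pi)=\mathbb E_\pi\sum_h\big[G_h(s_h)-Z_h(s_h,a_h)+e_h(s_h,a_h)\big]. \tag{15}$$

Take $x=\theta$ and $\pi=\pi^k$. Then $G_h-Z_h$ has mean zero by (5), which proves (14).

Now take $x=q_k$, so that $\pi_h^k\propto e^{\eta vZ_h}$. At every state, $\log\pi_h^k\le\eta v(Z_h-\max_aZ_h)$. Average this under $\pi_h^k$, whose entropy is at most $\log A$, to get $G_h\ge\max_aZ_h-\log A/(\eta v)$. Since $e_h\ge0$, (15) proves (13). □

**Lemma 3 (Sum of bonuses).** *On every sample path,*
$$\sum_{k,h}B_h^k(m_k,s_h^k,a_h^k)\le\beta H\sqrt{2MdK\iota}.$$

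*Proof.* Fix $(m,h)$. For an episode $k$ of type $m$, let $b_k=\|(\Lambda_h^k)^{-1/2}\phi_h^k\|\le1$. This episode multiplies $\det\Lambda_h^k$ by $1+b_k^2\ge e^{b_k^2/2}$. The determinant starts at $1$ and never exceeds $(1+K)^d\le e^{d\iota}$, so $\sum_{k:m_k=m}b_k^2\le2d\iota$. Sum over $(m,h)$ and apply Cauchy–Schwarz to the $KH$ terms. □

## C Pathwise control of the ratio

This appendix uses only the recursion (7), the choice $v=H^2\sqrt K$, and the ranges $\hat V_k\in[0,Hr_{\max}]$ and $\check W_k,1/\gamma_k\in[Hc_{\min},Hc_{\max}]$.

**Lemma 4 (Bounded price).** *For all $k$, we have $0\le q_k\le\bar q:=\rho+1+c_{\max}+c_{\min}^{-2}$.*

*Proof.* We show by induction that $Y_k=q_k+\gamma_{\max}\gamma_{k-1}\le\bar q$. This holds for $k=1$ because $\gamma_{\max}^2\le c_{\min}^{-2}$. Note that always $q_{k+1}-q_k\le\check W_k/v\le c_{\max}$.

If $q_k\le\rho+1$, then $Y_{k+1}\le\rho+1+c_{\max}+\gamma_{\max}^2\le\bar q$.

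If $q_k>\rho+1$, then $g_k\le(\rho-q_k)\check W_k\le-\check W_k$, so the step in $\gamma$ points downward. Either it ends at $\gamma_k=\gamma_{\min}$, in which case $\check W_k\le1/\gamma_k$ and $q_{k+1}\le q_k$. Or it is not clipped, in which case
$$\gamma_{\max}(\gamma_{k-1}-\gamma_k)\ge\check W_k/v\ge q_{k+1}-q_k .$$
Both alternatives give $Y_{k+1}\le Y_k$. □

**Lemma 5 (Centered drift).** *For all $\theta\in[0,\rho]$ and $\bar c\in[Hc_{\min},Hc_{\max}]$, on every sample path,*
$$\sum_k(\theta\check W_k-\hat V_k)\le\sum_k\frac{(\theta-q_k)\bar c-g_k}{\bar c\,\gamma_{k-1}}+\mathcal O(H^2\sqrt K).$$

*Proof.* By Lemma 4, $|q_k-\theta|=\mathcal O(1)$ and $|g_k/\gamma_{k-1}|=\mathcal O(H^2)$. Also $|\check W_k-1/\gamma_k|=\mathcal O(H)$. The projections in (7) do not increase the distances to $\theta\ge0$ and to $1/\bar c\in[\gamma_{\min},\gamma_{\max}]$. Expanding the squares in (8) therefore gives

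$$\Phi_{k+1}-\Phi_k\le(q_k-\theta)\Big(\check W_k-\frac1{\gamma_k}\Big)+\Big(\gamma_{k-1}-\frac1{\bar c}\Big)\frac{g_k}{\gamma_{k-1}}+\mathcal O\Big(\frac{H^4}v\Big).$$

We may replace $1/\gamma_k$ by $1/\gamma_{k-1}$ here, because
$$\Big|\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big|\le\frac{|\gamma_k-\gamma_{k-1}|}{\gamma_{\min}^2}=\mathcal O\Big(\frac{H^4}v\Big).$$
Now apply (9) and sum over $k$. Since $\Phi_{K+1}\ge0$ and $\Phi_1=\mathcal O(v)$, the total error is $\mathcal O(v+KH^4/v)=\mathcal O(H^2\sqrt K)$. □

## D Proof of Theorem 1

In this appendix, all value functions are evaluated at $(m_k,s_1^k)$. Given $\mathcal F_k$, the policy $\pi^k$ is fixed and $(m_k,s_1^k)$ has its original law. Hence $\mathbb E[V_1^{\pi^k}-\theta^\star W_1^{\pi^k}\mid\mathcal F_k]\le0$, and so $\theta^\Pi\le\theta^\star$.

Fix any policy $\pi$, and let $\bar c=\mathbb EW_1^\pi$ and $\theta=\mathbb EV_1^\pi/\bar c$. The price $q_k$ is $\mathcal F_k$-measurable. Using (13) on $\mathcal E_k$ and Lemma 4 on its complement, we get

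$$\mathbb E\big[(\theta-q_k)\bar c-g_k\mid\mathcal F_k\big]
=\mathbb E\big[V_1^\pi-q_kW_1^\pi-g_k\mid\mathcal F_k\big]
\le\frac{\log A}{HK}+\mathcal O(H)\,\mathbf 1_{\mathcal E_k^c}.$$

The weight $1/(\bar c\gamma_{k-1})$ is also $\mathcal F_k$-measurable, and lies in $(0,c_{\max}/c_{\min}]$. Since $\sum_k\Pr(\mathcal E_k^c)\le1$, Lemma 5 yields

$$\sum_k\mathbb E[\theta\check W_k-\hat V_k]\le\mathcal O(H^2\sqrt K+\log A).$$

Next apply (14) on $\mathcal E_k$. On $\mathcal E_k^c$ it holds with an extra $\mathcal O(H)$, because all values lie in $[0,H_{\max}]$. Episode $k$ follows $\pi^k$, so Lemma 3 bounds the expected sum of the bonus terms. As $\log A\le\iota$, we obtain

$$\sum_k\mathbb E\big[\theta W_1^{\pi^k}-V_1^{\pi^k}\big]
\le\mathcal O\big(H^2\sqrt K+\log A+\beta H\sqrt{MdK\iota}\big)
=\mathcal O\big(H^2\sqrt{Md^3K}\,\iota\big).$$

The left side equals $(\theta-\theta^\Pi)\sum_k\mathbb EW_1^{\pi^k}$, and $\sum_k\mathbb EW_1^{\pi^k}\ge KHc_{\min}$. Therefore

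$$K(\theta-\theta^\Pi)\le\mathcal O\big(H\sqrt{Md^3K}\,\iota\big)=\mathcal O\big(\sqrt{Md^3HT\iota^2}\big).$$

The constant does not depend on $\pi$. Taking the supremum over $\pi$ replaces $\theta$ by $\theta^\star$ and proves the theorem. □
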